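\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf The cost of exact probabilities in images with occlusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To interpret an image, an observer must compare the many ways in which overlapping objects could have produced it. The dead leaves model makes this comparison precise, but its known solution sums over all partitions of the $N$ pixels, a total of $\exp(\Theta(N\log N))$ terms. Here we solve the model on a pixel lattice in subexponential time. For any fixed ensemble of convex objects with bounded elongation and a bounded range of sizes, any texture and any pixel spacing, we obtain image and segmentation probabilities to $N$ significant bits in $\exp(O(N^{3/4}\log N))$ operations. For ellipses the exponent $3/4$ is optimal among methods built from sums and products, with no unproved hypothesis. More generally, we determine the logarithm of the cost as a function of the smallest and largest object sizes, up to factors polynomial in $\log N$. When the sizes range from one pixel to the whole image, the worst case is nearly exponential. Even then, for quantized white-noise textures, $\exp(O(\sqrt N\log^2N))$ operations give accurate probabilities for almost every image that the model generates.
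\end{abstract}

\section{Introduction}

Deciding which parts of an image belong to the same surface is a problem of inference. Near objects hide far ones, so the evidence for one object may be scattered among the gaps left by others. The dead leaves model \cite{Matheron} isolates this difficulty by forming an image from a deep pile of independent opaque shapes. With a power-law distribution of sizes, it also matches several statistics of photographs \cite{Ruderman,Lee}.

Much is known about probabilities in this model. Two-point statistics appear in \cite{Ruderman,Lee}, and the probability that several sets lie in visible parts of objects in \cite{Bordenave}. Pitkow \cite{Pitkow} gave a recursion for the probability of any grouping of $N$ pixels into objects, and expressed the joint distribution of intensities as a mixture over all groupings. Later exact results concern object boundaries \cite{Penrose,Gommes}. For the full joint distribution, Pitkow's enumeration remains the best published solution that we know. Mahncke \emph{et al.}\ \cite{Mahncke} recently built an ideal observer from it, and report about twenty hours of computation for ten pixels. Sharing work between subsets of pixels, as in exact clustering \cite{Kohonen}, still leaves a cost exponential in $N$.

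Here we show that the geometry of occlusion permits much larger savings. Small objects interact only over short distances, so the calculation can sweep across the image. Large objects can leave only simple sets of pixels uncovered, so the calculation can sweep through depth. When the ratio of largest to smallest size is bounded, one of these sweeps is always subexponential.

We then ask whether some other arrangement of the calculation could do substantially better. For the ellipses used in \cite{Pitkow}, we prove that no arrangement of sums and products can. Finally, we show that typical images are much easier than the worst ones, whatever the range of sizes.

\section{Results}

\subsection{Solving the model on a pixel lattice}

The pixels form the lattice $X=\{0,\dots,n-1\}^2$, with $N=n^2\ge4$. Lengths are measured in pixel spacings. A leaf of \emph{size} $r$ is a convex set that contains a disc of radius $r/\gamma$ and lies in the concentric disc of radius $\gamma r$. The number $\gamma\ge1$ is fixed, and implied constants depend only on it. Leaves are independent and uniformly positioned. Their shapes follow any distribution with sizes in $[r_-,r_+]$, and we write $\kappa=r_+/r_-$.

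The \emph{standard ensemble} is that of \cite{Pitkow}. It consists of ellipses of area $\pi r^2$, with size density proportional to $r^{-3}$, axis ratio uniform on $[1,4]$ and uniform orientation. It has $\gamma=2$.

Leaves that miss $X$ are discarded. The set of pixels in a leaf is its \emph{trace}, and $q_A$ is the probability that the trace is $A$. As in Pitkow's recursion, these single-object probabilities are the input to the calculation. We take them as a table of the $M$ nonzero values. Every pixel lies in a leaf with the same probability $\lambda$, and $\lambda\ge1/N$ because $N\lambda=\sum_Aq_A|A|$.

Each pixel belongs to the topmost leaf that contains it. This divides $X$ into visible sets, forming a random partition $\mu$ that Pitkow calls the object membership function. Given a weight $w(B)\ge0$ for every nonempty $B\subseteq X$, define
\begin{equation}\label{Z}
Z=\sum_\mu P(\mu)\prod_{B\in\mu}w(B).
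\end{equation}
If $w(B)$ is the probability, or density, that a single texture takes the observed intensities on $B$, then $Z$ is the image probability $P(\mathbf I)$. If $w$ indicates the blocks of one partition, then $Z$ is the probability of that partition. Thus Equation~\ref{Z} contains both parts of Pitkow's solution.

That solution is a \emph{sum--product circuit}: a fixed sequence of additions and multiplications, each with two operands, starting from the weights and from nonnegative constants. The size of a circuit is its number of inputs and operations. Let $\bar r_\pm$ be the point of $[1,n]$ nearest to $r_\pm$, and put
\begin{equation}\label{E}
E=\min\{\,n\bar r_+,\ N/\bar r_-\,\}.
\end{equation}
A minimum is at most a geometric mean, so $\sqrt N\le E\le\sqrt\kappa\,N^{3/4}$.

\begin{theorem}\label{upper}
For every integer $b\ge1$ there is a sum--product circuit of size $\exp(O(E\log(N+b)))$ whose output lies between $(1-2^{-b})Z$ and $Z$ for all nonnegative weights. It can be constructed from the table $(q_A)$ within the same bound on the number of operations. In particular, for fixed $\kappa$ and $b\le N$, the cost is $\exp(O(N^{3/4}\log N))$ at every pixel spacing.
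\end{theorem}

The error is relative, so the guarantee remains meaningful for very improbable images.

The two terms in Equation~\ref{E} come from the two sweeps. For the sweep through depth, let $Z(S)$ be the sum in Equation~\ref{Z} for the pixel set $S$. Conditioning on the highest leaf that meets $S$, as in \cite{Ruderman,Pitkow}, gives
\begin{equation}\label{rec}
Z(S)=\frac{\sum_{A:\,A\cap S\ne\emptyset}q_A\,w(A\cap S)\,Z(S\setminus A)}{\sum_{A:\,A\cap S\ne\emptyset}q_A},\qquad Z(\emptyset)=1.
\end{equation}
We show that each set reached by this recursion is specified by $O(N/\bar r_-)$ line segments (Section~\ref{depth}).

The sweep across the image needs a different formula, because the denominator in Equation~\ref{rec} couples distant pixels. We instead insert leaves into the pile in order of their position in the image, and remember only the depths within a band of $O(n\bar r_+)$ pixels (Section~\ref{across}).

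\subsection{Limits on the cost of a solution}

The better of the two sweeps is close to optimal throughout the range of sizes.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Take the standard ensemble with $1\le r_-\le n/C$ and $\max\{C,4r_-\}\le r_+\le n$.
\begin{enumerate}
\item[(a)] Suppose that for some finite $K$, the output of a sum--product circuit lies between $Z/K$ and $KZ$ for all nonnegative weights. Then its size is at least $\exp(cE/\log^2\kappa)$.
\item[(b)] Given a graph of maximum degree three with at most $cE/\log^2\kappa$ vertices, one can construct an image $\mathbf I$ and a texture model in time polynomial in $N$, such that any estimate of $P(\mathbf I)$ within a factor $2^N$ yields the size of a minimum vertex cover. The texture model is a mixture of $O(N)$ white-noise textures.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{upper} up to logarithmic factors in the exponent (Table~\ref{regimes}). Part (b) applies to algorithms of every kind. Vertex cover is NP-hard in these graphs \cite{GJS}, so even a crude estimate of an image probability is NP-hard.

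\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Regime & $r_-$ & $r_+$ & $E$\\
\hline
Fixed objects, widening field of view & $1$ & $1$ & $N^{1/2}$\\
Fixed ensemble, hardest pixel spacing & $\sqrt n$ & $\sqrt n$ & $N^{3/4}$\\
Fixed field of view, increasing resolution & $n$ & $n$ & $N^{1/2}$\\
Sizes from one pixel to the whole image & $1$ & $n$ & $N$\\
\hline
\end{tabular}
\caption{The exponent $E$ in four regimes, with constant factors omitted.}
\label{regimes}
\end{table}

The difficulty arises because an ellipse can touch two distant patches at one chosen pixel each. Peeling the patches row by row lets every pixel carry its own signal. Chains of such ellipses act as wires, and wires can cross by lying at different depths (Section~\ref{graph}).

\subsection{Typical images}

The last row of Table~\ref{regimes} is the relevant one for scale-invariant scenes. There we can still do much better on the images that the model actually produces. Suppose that each leaf draws a parameter $\theta$ from a finite set $\Theta$ with probability $p_\theta$, and that its pixels are then independent with density $f_\theta$. This includes the textures of Theorem~\ref{lower}(b). It also includes the gaussian textures of \cite{Pitkow}, once the mean intensity of a leaf is quantized.

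\begin{theorem}\label{typical}
Let the leaves be ellipses, with any $r_-$ and $r_+$, and let $0<\epsilon<1$. From the table $(q_A)$ one can compute a number $\tilde P(\mathbf I)\le P(\mathbf I)$, deterministically, in
\[
\exp\Big(O\big(\sqrt N\,\log(N/\epsilon)\,\log(N|\Theta|/\epsilon)\big)\Big)
\]
operations. For an image drawn from the model, $\tilde P(\mathbf I)\ge(1-\epsilon)P(\mathbf I)$ with probability at least $1-\epsilon$.
\end{theorem}

The reason is that, in a typical pile, only about $n\log N$ leaves cross any one row before the image is covered (Section~\ref{typ}).

\section{Discussion}

We have replaced the enumeration of partitions by two sweeps, and shown that the better one is nearly optimal among sum--product methods. The cost is not monotone in resolution. For a fixed ensemble and a fixed number of pixels, it peaks when objects are about $N^{1/4}$ pixels wide.

Several ingredients come from elsewhere. Equation~\ref{rec} is Pitkow's recursion combined with dynamic programming over subsets \cite{HeldKarp}. The second sweep uses the depth buffer of computer graphics \cite{Catmull}, and is related to methods for counting linear extensions of sparse partial orders \cite{Kangas}. The counting argument for circuits follows \cite{Valiant,JerrumSnir}. The effect of subdividing edges on vertex covers is due to Poljak \cite{Poljak}. Routing a graph through a grid is standard in geometric lower bounds \cite{deBerg}, and our nested layout follows the idea of fat-trees \cite{Leiserson}. What is specific to occlusion is the count of uncovered sets, the treatment of the pile in the second sweep, and the construction of wires by peeling.

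\subsection{Beyond sums and products}

Theorem~\ref{lower}(a) does not cover methods that subtract, or that divide by quantities depending on the image. For these we have only part (b). In any regime of Table~\ref{regimes}, a running time of $\exp(O(E^{1-\delta}))$ with $0<\delta<1$ would solve vertex cover on $m$-vertex graphs of maximum degree three in time $\exp(O(m^{1-\delta'}))$ for every $\delta'<\delta$. This is a stronger conclusion than the $2^{o(m)}$ time implied by the recently announced refutations of the Exponential Time Hypothesis \cite{OpenAI,Anthropic}. None of our results assumes that hypothesis or its failure.

The lower bounds use the freedom to shear an ellipse and to choose the texture. They leave open whether discs, or gaussian textures, allow a smaller exponent in the worst case.

\subsection{Toward ideal observers for larger images}

Theorem~\ref{upper} gives posterior probabilities as ratios of two values of $Z$. For example, setting $w(B)=0$ whenever $B$ contains exactly one of two chosen pixels gives the joint probability of the image and the event that those pixels share an object. The posterior of any specified segmentation is available in the same way. We have not addressed the search for the single most probable segmentation, which is the task in \cite{Mahncke}. Our bounds are asymptotic, and we have not tried to make their constants practical.

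\section{Methods}

A trace meets every row in an interval, so $M\le(n^2+1)^n=\exp(O(E\log N))$. Theorem~\ref{upper} therefore follows by taking the cheaper of the two circuits below.

\subsection{Sweeping through depth}\label{depth}

Put $\ell=\lceil\bar r_-/(2\gamma)\rceil$. A \emph{run} is a set $\{x,x+d,\dots,x+(\ell-1)d\}$, where $x\in X$ and $d$ is a nonzero integer vector with $|d|\le4\gamma^2+1$. There are $O(N)$ runs, and all lie in a square of side $O(n)$.

Every pixel $x$ of a leaf starts a run contained in that leaf. This is trivial if $\ell=1$. Otherwise let the leaf have size $r$ and center $o$, and put $t=r/(2\gamma)$, so that $t>\ell-1$. Moving a distance $t$ from $o$ directly away from $x$ gives a point $y$ with $t\le|y-x|\le2\gamma r$. (If $x=o$, move in any direction.) Let $d$ be an integer vector nearest to $(y-x)/t$. Then $0<|d|\le4\gamma^2+1$ and $|x+td-y|<t$. Hence $x+td$ is within $2t=r/\gamma$ of $o$, and belongs to the leaf. By convexity, so does the run.

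Now let $U$ be a union of traces. Among the runs contained in the corresponding leaves, choose a minimal family covering $U$. Its union meets $X$ exactly in $U$. If three runs with the same $d$ shared a point, one would lie in the union of the other two. By minimality, each lattice point therefore lies in $O(1)$ chosen runs, and the family has $O(N/\ell)$ members. It follows that there are at most $\exp(O(N\log N/\bar r_-))$ possible sets $U$.

Starting from $S=X$, Equation~\ref{rec} visits only complements of such sets. We list them by a graph search and evaluate them in order of increasing size. Each needs $O(M)$ circuit operations, since the denominators are constants. This circuit computes $Z$ exactly.

\subsection{Sweeping across the image}\label{across}

\paragraph{Truncating the pile.}
Let $Z_k$ be the contribution to $Z$ from piles whose top $k$ leaves cover $X$. As leaves are added from the top down, the uncovered set is a Markov chain. Condition on its sequence of distinct values, which determines $\mu$. There are at most $N$ jumps, and the waiting times are independent geometric variables with success probabilities at least $\lambda\ge1/N$. If $Y$ is binomial with parameters $k$ and $1/N$, the conditional probability that more than $k$ leaves are needed is at most
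\[
P(Y<N)\le2^N\,\mathbb E\,2^{-Y}\le2^Ne^{-k/(2N)}.
\]
With $k=2N(N+b)$, this gives $(1-2^{-b})Z\le Z_k\le Z$ for all nonnegative weights.

\paragraph{Building piles by insertion.}
Number the pixels $1,\dots,N$ row by row, and say that a trace \emph{starts} at its smallest pixel. Every trace lies within $W$ consecutive numbers, where $W=n\min\{n,\lfloor2\gamma r_+\rfloor+1\}=O(n\bar r_+)$.

Begin with the empty pile and take the traces in order of their starting pixels. For each trace $A$, insert any number of copies, one at a time and at arbitrary positions, keeping the total length at most $k$. Give the $j$th copy the factor $q_A/j$. An arrangement of $j$ copies arises from exactly $j!$ insertion sequences. Each pile $(A_1,\dots,A_k)$ thus receives total weight $\prod_iq_{A_i}$, which is its probability.

\paragraph{Remembering a band of depths.}
Let $D(x)$ be the position of the highest current leaf containing $x$, or $\infty$ if there is none. Inserting $A$ at position $t$ first increases by one all finite entries that are at least $t$. It then replaces $D(x)$ by $\min\{D(x),t\}$ for $x\in A$. For $i=1,\dots,N+W-1$, perform the following stage.
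\begin{enumerate}
\item If $i\le N$, insert the traces starting at $i$, and then discard all piles with $D(i)=\infty$.
\item Put $x=i-W+1$. If $x\ge1$ and its entry has not been erased, let $B=\{y:D(y)=D(x)\}$. Multiply by $w(B)$ and erase the entries on $B$.
\end{enumerate}
The set $B$ lies in a trace containing $x$, so its pixels are at most $i$. No later trace contains any of them, and earlier erasures removed only whole visible sets. Hence $B$ is the final visible set of its leaf. Every visible set is weighted exactly once, and exactly the piles that cover $X$ survive.

These operations depend only on the length of the pile, the number of copies of the current trace, and $D$. During stage $i$, entries up to $i-W$ are erased and entries from $i+W$ onward are infinite. There are thus at most $(k+1)^2(k+2)^{2W}$ states at any time, and we store only the total weight of each. The final weight at length $k$ is $Z_k$. The resulting circuit has size $M(N+b)^{O(W)}$, which completes the proof of Theorem~\ref{upper}.\qed

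\subsection{Writing a graph into an image}\label{graph}

Both parts of Theorem~\ref{lower} rest on one geometric construction, given in the Supporting Information (Text~\ref{geom}).

\begin{lemma}\label{embed}
There are absolute constants $c_1,C_1>0$ such that the following holds under the assumptions of Theorem~\ref{lower}, once $C$ is large enough. Let $G$ have maximum degree three and $m\le c_1E/\log^2\kappa$ vertices, and order its edges. In polynomial time one can choose distinct \emph{marked} pixels, consisting of an \emph{anchor} $a_v$ for each vertex and a \emph{wire} $x^e_0,\dots,x^e_{2J_e}$, with $J_e\ge1$, for each edge. The two ends of a wire are assigned to the two vertices of its edge. Let $T_v$ consist of $a_v$ and the ends assigned to $v$. A random leaf has each of the following properties with probability at least $N^{-C_1}$.
\begin{enumerate}
\item[(i)] For given $e$ and $i$: it contains $x^e_i$ and $x^e_{i+1}$, and its other marked pixels are interior pixels of earlier wires.
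\item[(ii)] For given $v$: it contains $T_v$, and its other marked pixels are interior pixels of wires.
\end{enumerate}
\end{lemma}

A wire has an odd number of pixels. Any disjoint consecutive pairs that cover its interior therefore leave exactly one end free, and we regard the edge as pointing toward that end.

Every orientation of $G$ can be \emph{realized} by a pile. From the top down, take the edges in order and lay a leaf of type (i) for each required pair. Earlier interiors are already hidden, so the visible marked pixels of each leaf are exactly its pair. Below these, lay a leaf of type (ii) for each vertex $v$. Its visible marked pixels are $a_v$ and the free ends in $T_v$.

\subsection{Counting operations in a circuit}

Let $m$ be the largest even number allowed by Lemma~\ref{embed}. Since $E\ge n\ge\kappa$, it exceeds any given constant when $C$ is large. For every large even $m$ there is a cubic graph $G$ in which at least $c_2|S|$ edges leave each set $S$ of at most $m/2$ vertices, where $c_2>0$ is absolute \cite{Bollobas}. Apply the lemma to this graph.

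Let $T$ be the set of marked pixels in $B$. Substitute $w(B)=1$ if $T$ is empty or a consecutive pair of a wire. Substitute a variable $y_{v,T}$ if $a_v\in T\subseteq T_v$, and zero in all other cases. A partition of nonzero weight then defines an orientation $\sigma$, and contributes the monomial $y^\sigma=\prod_vy_{v,T_v(\sigma)}$. Here $T_v(\sigma)$ consists of the anchor and the free ends at $v$, so it records the directions of all edges at $v$. Every orientation is realized with positive probability. The monomials of $Z$ are therefore exactly the $y^\sigma$.

The output $\Phi$ of the circuit has the same monomials. To see this, multiply all variables of one vertex by $t$, and let $t$ tend to zero and to infinity. Since $\Phi\le KZ$ and $\Phi$ has nonnegative coefficients, each of its monomials has degree one in that vertex's variables. For any monomial with one variable per vertex, setting its variables to one and the rest to zero extracts its coefficient from both polynomials. The two coefficients are positive together.

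Follow $y^\sigma$ backward from the output. At a sum, move to an operand containing the current monomial. At a product, factor the monomial between the operands and follow a factor of larger degree. Stop at the first node $g$ where the degree is at most $2m/3$; it then exceeds $m/3$. This writes $y^\sigma=\alpha\beta$, where $\alpha$ is a monomial at $g$. Let $S$ be the set of vertices appearing in $\alpha$.

Suppose that $\sigma'$ also leads to $g$, with factor $\alpha'$. Nothing cancels in the circuit, so retracing the path for $\sigma$ shows that $\alpha'\beta$ is a monomial of $\Phi$. Thus $\alpha'$ also involves exactly the vertices of $S$, and agrees with $\beta$ about every edge leaving $S$. The orientations $\sigma$ and $\sigma'$ agree on these edges, of which there are at least $c_2m/3$. At most a fraction $2^{-c_2m/3}$ of all orientations can lead to one node. The circuit has at least $2^{c_2m/3}$ nodes, which proves Theorem~\ref{lower}(a).\qed

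\subsection{Vertex covers from image probabilities}

Remove isolated vertices, apply Lemma~\ref{embed}, and ignore the anchors. Let $\mathcal F$ consist of the consecutive pairs of all wires and the sets $T_v\setminus\{a_v\}$. Each wire pixel lies in two members of $\mathcal F$. If $\tau$ is the size of a minimum vertex cover, the least number of members covering all wire pixels is
\[
s=\tau+\sum_eJ_e\le N.
\]
Indeed, suppose that a cover uses the sets belonging to a vertex set $V_0$. Each wire needs at least $J_e$ pairs, and one more if its edge misses $V_0$. The number of missed edges plus $|V_0|$ is at least $\tau$. Conversely, we attain $s$ by pointing every edge toward a vertex in a minimum vertex cover.

Give each wire pixel its own nonzero intensity, and give all other pixels intensity zero. Put $\xi=2^{-N^2}$. For each $F\in\mathcal F$, a leaf has probability $\xi$ of drawing its pixels independently and uniformly from four values: zero, the intensities on $F$, and unused values as needed. With the remaining probability the leaf is identically zero. Then $w(B)\in[\frac12,1]$ if $B$ has no wire pixels, and $w(B)\in[4^{-|B|}\xi,\,2\xi]$ if its wire pixels form a nonempty subset of a member of $\mathcal F$. Otherwise $w(B)=0$.

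Every contributing partition has at least $s$ blocks with wire pixels, so $P(\mathbf I)\le(2\xi)^s$. For a lower bound, realize the orientation above, using leaves of type (ii) only for the vertex cover. These $s$ leaves have probability at least $N^{-C_1s}$ of heading the pile, and they cover all wire pixels. Hence $P(\mathbf I)\ge N^{-C_1s}4^{-N}\xi^s$. Together these bounds give
\[
-\log_2P(\mathbf I)=sN^2+O(N\log N).
\]
An estimate within a factor $2^N$ yields $s$ by rounding, and therefore $\tau$. This proves Theorem~\ref{lower}(b).\qed

\subsection{Leaves crossing a row}\label{typ}

A leaf \emph{spans} row $y$ if its trace has a pixel in a row at most $y$ and a pixel in a row at least $y$. By convexity it then contains a point $p$ of $[0,n-1]\times\{y\}$. It also contains a lattice point within $2\gamma^2$ of $p$. For size $r\le\gamma$, any pixel of its trace will do. For $r>\gamma$, shrink the leaf toward $p$ by the factor $\gamma/r$; the result contains a unit disc and has diameter at most $2\gamma^2$. Each lattice point, inside or outside $X$, lies in a retained leaf with probability at most $\lambda$. A leaf therefore spans a given row with probability at most $C_2n\lambda$, for a constant $C_2\ge1$.

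Put $\Lambda=\ln(2N/\epsilon^2)$, $k=\lceil\Lambda/\lambda\rceil$ and $R=\lceil6C_2n(\Lambda+1)\rceil$. Call a pile \emph{good} if its top $k$ leaves cover $X$ and at most $R$ of them span any one row. Coverage fails with probability at most $Ne^{-k\lambda}\le\epsilon^2/2$. The number of leaves spanning a row is binomial with mean at most $R/6$. By the Chernoff bound it exceeds $R$ with probability at most $2^{-R}\le\epsilon^2/(2n)$. So the pile is good with probability at least $1-\epsilon^2$.

Let $\tilde P(\mathbf I)$ be the joint density of the image and a good pile. Then $\tilde P\le P$ and $\int(P-\tilde P)\le\epsilon^2$. Markov's inequality, applied to $1-\tilde P/P$, gives the claimed accuracy.

To compute $\tilde P$, treat a leaf as a pair $(A,\theta)$. At row $y$, consider the subpile of leaves that start in that row or earlier. Its state consists of its length, together with the positions and pairs of the at most $R$ leaves spanning row $y$. To advance one row, insert at most $R$ leaves starting in the new row, specified by their pairs and their positions in the enlarged subpile. Multiply by $q_Ap_\theta$ for each. Discard the result if more than $R$ leaves span the new row, or if one of its pixels is uncovered. Otherwise multiply by $f_\theta(I_x)$ for each pixel $x$ of that row, where $\theta$ belongs to the highest leaf containing $x$.

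All these factors are determined by the old state and the insertion. Every good sequence of $k$ leaves arises exactly once, so summing the final states of length $k$ gives $\tilde P$. There are $(kM|\Theta|)^{O(R)}$ states and transitions. An ellipse is defined by a linear inequality in the six monomials of degree at most two, so $M=O(N^6)$ by Sauer's lemma \cite{Sauer}. Since $k\le N\Lambda+1$, Theorem~\ref{typical} follows.\qed

\renewcommand\thesection{S\arabic{section}}
\setcounter{section}{0}

\section{Building wires from ellipses}\label{geom}

Here we prove Lemma~\ref{embed}. We first build a network of sites in which each link lies in an ellipse that avoids all other sites. We then enlarge the sites into patches of pixels, and route the edges of $G$ through them.

\subsection{Cells and links}

At scale $\rho$, \emph{cell} $(i,j)$ is the square $\rho[2i-\frac12,2i+\frac32]\times\rho[2j-\frac12,2j+\frac32]$. It has a \emph{lower site} $\rho(2i,2j)$ and an \emph{upper site} $\rho(2i+1,2j+1)$, each at distance $\rho/2$ from its boundary. A \emph{link} joins the lower site $z$ of a cell to the upper site $z'$ of the same cell, the cell on its left, or the cell above. Thus $z'-z$ is $\rho(1,1)$, $\rho(-1,1)$ or $\rho(1,3)$. Any set of cells connected through shared sides is connected by links.

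For a point $u$ and a higher point $u'$, define the ellipse
\[
\mathcal E(u,u')=\Big\{\tfrac12(u+u')+\tfrac{\alpha}2(\rho,0)+\tfrac\beta2(u'-u):\ \alpha^2+\beta^2\le1\Big\}.
\]
It lies between the horizontal lines through $u$ and $u'$, and touches them only at those points. For a link, $\mathcal E(z,z')$ has three further properties.
\begin{enumerate}
\item Its size is $\rho/2$ or $\sqrt3\rho/2$. Its axis ratio $a$ satisfies $a+1/a\in\{3,11/3\}$, so $1<a<4$.
\item It extends $(\sqrt2-1)\rho/2<\rho/4$ beyond the horizontal range of $z$ and $z'$. It therefore lies in the union of their cells, more than $\rho/4$ from the boundary of that union.
\item It misses the other sites of those cells. Only the third kind of link has such sites strictly between its horizontal lines, at $z+\rho(1,1)$ and $z+\rho(0,2)$. They lie at horizontal distance $2\rho/3$ from the segment $zz'$, while the ellipse reaches at most $\rho/2$ from it horizontally.
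\end{enumerate}

\subsection{Nested networks}

Fix an integer $\rho_0$, to be chosen below. A \emph{network of level $h$ and order $L$} has scale $\rho_h=2^h\rho_0$ and spacing $g=g_h=3h+2$. It consists of cell $(0,0)$ and the cells
\[
1\le i\le Lg+1,\quad0\le j\le Lg,\qquad i\equiv1\ \text{ or }\ j\equiv0\pmod g.
\]
These form horizontal and vertical \emph{streets} around $L^2$ square \emph{holes}, each $g-1$ cells wide. The \emph{port} of the network is the lower site of cell $(0,0)$. The \emph{entrance} of a hole is the lower site of its bottom left cell. We include the link from each entrance to the street on its left.

At level zero, each hole is one cell, and its entrance is called a \emph{terminal}. At level $h\ge1$, each hole contains a translated network of level $h-1$ and order two, with its port at the entrance. This network fits: relative to the entrance and in units of $\rho_{h-1}$, it lies in $[-\frac12,4g_{h-1}+\frac72]^2$, while the hole is $[-1,4g_{h-1}+7]^2$. A site serving as both port and entrance is assigned the finer scale.

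There is an absolute $c_0>0$ such that the ellipse of a link of scale $\rho$ is at least $c_0\max\{\rho,\rho'\}$ from every site of scale $\rho'$ other than its ends. To check this, note that the cells of all networks, together with the terminal cells, have disjoint interiors. Properties 2 and 3 then settle every case except an entrance link at level $h\ge1$ and the sites inside its own hole. Apart from the entrance, those sites have scale at most $\rho/2$ and lie at least $\rho/2$ to its right. The ellipse extends less than $\rho/4$ in that direction.

Replace each site $z$ of scale $\rho'$ by the \emph{patch} $z+\{0,\dots,\eta\rho'-1\}^2$, where $1/\eta$ is a large absolute integer. Moving the ends of a link to pixels $u,u'$ in their patches moves its ellipse by $O(\eta\rho)$. We fix $\eta$ so that $\mathcal E(u,u')$ stays at least $c_0\rho/2$ from all other patches, with size in $[0.4\rho,0.9\rho]$ and axis ratio in $[2,3.5]$.

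\subsection{Choosing the scales}

Let $\rho_0$ be the least multiple of $4/\eta$ that is at least $3r_-$, and put $\nu=\eta\rho_0/4$. Let $H$ be the largest integer with $\rho_H\le r_+$ and $2\rho_H(g_H+2)\le n$. For large $C$, our assumptions ensure that $H\ge0$. Take a network of level $H$ whose order $L$ is the largest integer with $2\rho_H(Lg_H+2)\le n$. All its patches lie in $X$, and all its ellipses have sizes strictly between $r_-$ and $r_+$.

We have $L\ge n/(6\rho_Hg_H)$, $g_H=O(\log\kappa)$ and $\rho_0=O(r_-)$. By maximality of $H$, either $\rho_H>r_+/2$ or $\rho_H>n/(4g_H+20)$. In both cases $\rho_H=\Omega(r_+/g_H)$. Consequently
\[
L^24^H\nu=\Omega\Big(\frac N{r_-g_H^2}\Big),\qquad L\,4^H\nu^2=\Omega\Big(\frac{nr_+}{g_H^2}\Big).
\]
We choose $c_1$ so that $m$ is at most both of these quantities.

\subsection{Routing the wires}

Number the vertices from zero, and assign vertex $t$ to the top-level hole $(t,\,t+\lfloor t/L\rfloor)\bmod L$. Each hole receives at most $\lceil m/L^2\rceil\le4^H\nu$ vertices. Each row or column of holes receives at most $\lceil m/L\rceil\le4^H\nu^2$. A top-level hole contains $4^H$ terminals, so we can assign at most $\nu$ vertices to each terminal. Reserve four consecutive pixels for each vertex in the bottom row of its terminal's patch. These hold its anchor and its wire ends.

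For each edge, take a simple path of links between the terminals of its vertices. Below level $H$, use only networks containing one of these terminals. At level $H$, use only the vertical streets on the left of the two holes and the horizontal street below the second hole. If the terminals coincide, use the walk from the terminal to its neighbor and back. Terminals have only one link, so they never occur in the interior of a path. Links alternate between lower and upper sites, and terminals are lower sites, so every path has an even number of links.

A patch of level $h$ has $16\cdot4^h\nu^2$ pixels. At level $H$, each street carries at most $3\cdot4^H\nu^2$ paths, and each site lies on at most two streets. A network of level $h<H$ has $4^{h+1}$ terminals, so it carries at most $12\cdot4^h\nu$ paths. Each path can therefore be given its own pixel at every interior site.

Allocate these pixels in the order of the edges. Fill the patch of a lower site row by row from the top, and the patch of an upper site row by row from the bottom. Together with the reserved ends, these pixels form the wires. All steps take polynomial time.

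\subsection{Probabilities of the required leaves}

Let $u,u'$ be consecutive wire pixels, at a lower and an upper site respectively. Apart from $u$, the ellipse $\mathcal E(u,u')$ meets the first patch only in higher rows. Apart from $u'$, it meets the second only in lower rows. By the order of allocation, marked pixels in those rows are interior pixels of earlier wires. The ellipse meets no other patch, so it has property (i).

Write this ellipse as $\{Q\le1\}$, with $Q=\alpha^2+\beta^2$. Every other pixel at or below the row of $u$, or at or above the row of $u'$, has $Q\ge1+4/\rho^2\ge1+4/N$. The ellipse $\{Q\le1+2/N\}$ thus has property (i) with a margin of $2/N$ in $Q$.

For property (ii), let $p$ be the midpoint of the four pixels reserved for a vertex. Take the disc with center $p+(0,\rho_0/2)$ and squared radius $\rho_0^2/4+4$. It contains those four pixels and no others in their row, with a margin greater than one in squared distance. Distinct terminals are at least $2\rho_0$ apart, so it stays well away from the other terminal patches. Its radius lies in $[0.4\rho_0,0.9\rho_0]$.

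These margins persist when the center, size, axis ratio and orientation each change by at most a sufficiently small fixed power of $1/N$. For the disc, the axis ratio is varied only upward. Since $1\le r_-\le r_+\le n$, the standard ensemble gives these parameters a joint density of at least $N^{-O(1)}$. Each required property therefore has probability at least $N^{-C_1}$, which proves Lemma~\ref{embed}.\qed

\end{document}
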